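# Minimax rates for the conditional mode with an unknown functional single index: three regimes and a gain from missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for predicting a non-degenerate conditional mode from independent observations in the single functional index model, when the index is unknown and responses are missing at random. Let the conditional density have Hölder smoothness $s>2$, and let the covariate be Gaussian with eigenvalues of order $k^{-2\alpha}$, $\alpha>1/2$. With complete data the rate is the largest of $n^{-(s-1)/(2s+2)}$, $n^{-\alpha/(2\alpha+1)}$ and $n^{-(s-1)/(2s+1+1/\alpha)}$. The third term disappears when the probability of response is a fixed smooth function of the index with positive derivative. An incomplete sample can therefore give a polynomially faster rate than a complete one. We obtain the whole transition between these cases, and one adaptive estimator attains it. The bounds match up to constants, except on the segment $s=2+3\alpha$, $\alpha\le1$, where they differ by $(\log n)^2$. Under further regularity conditions we also construct uniformly valid confidence intervals with an estimated index.

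**Keywords:** conditional mode, functional single index, missing at random, minimax rate, adaptive estimation

**JEL:** C13, C14, C24

## 1. Introduction

The single functional index model assumes that a response $Y$ depends on a curve $X$ through one projection $\langle\theta,X\rangle$. Its purpose is to give, for curves, the accuracy available with one real covariate. Mekkaoui et al. (2023) study the conditional mode in this model with responses missing at random (MAR), and give rates and confidence intervals. Their estimator takes $\theta$ as an input, and their simulations use a principal component in its place. This leaves two questions. Does one-dimensional accuracy survive when $\theta$ must be learned? What do the missing responses cost?

We answer both for independent observations, a conditional density of smoothness $s>2$ with a non-degenerate mode, and root mean squared error at a new curve. For Gaussian $X$ with eigenvalues of order $k^{-2\alpha}$, $\alpha>1/2$, the complete-data minimax rate is

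$$\max\Big\{n^{-\frac{s-1}{2s+2}},\quad n^{-\frac{\alpha}{2\alpha+1}},\quad n^{-\frac{s-1}{2s+1+1/\alpha}}\Big\}.\tag{1}$$

The first term is the rate with $\theta$ known, and the second is the prediction rate of the functional linear model. The third is new. It comes from narrow features of the density, which move the mode appreciably but reveal little about $\theta$. It dominates when $\alpha<1$ and $s<2+3\alpha$. Since Brownian motion has $\alpha=1$, the known-index rate is out of reach for rougher Gaussian curves.

Now let the probability of response be a fixed smooth function of the index with positive derivative. The missingness indicators then carry information about $\theta$, and the third term vanishes. For $s=3$ and $1/2<\alpha<1$, the rate improves from $n^{-2/(7+1/\alpha)}$ to the known-index rate $n^{-1/4}$. We also find the rate when the dependence of missingness on the index tends to zero at any speed.

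These statements hold up to constants, except for a factor $(\log n)^2$ in the upper bound when $s=2+3\alpha$ and $\alpha\le1$. The upper bound (1) needs neither Gaussianity nor a small ball condition. It holds under moment conditions, for every MAR mechanism with response probability bounded below. The estimator attaining it uses exhaustive search. The estimator behind our confidence intervals is only a ridge regression followed by a kernel smoother.

## 2. Literature review

Kernel estimators of the conditional density and mode with a given functional index were studied by Attaoui et al. (2011), who raise the estimation of the index but do not analyse it. MAR responses were treated by Mekki et al. (2021), Mekkaoui et al. (2023) and Allal et al. (2024). For finite-dimensional covariates, see Chen et al. (2016) and, with missing responses, Pérez-González et al. (2025). Optimal rates for the mode of a single density are classical (Tsybakov, 1990).

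Work on an unknown index mostly concerns the conditional mean or the index itself. In fixed dimension the index does not affect the regression rate (Gaïffas & Lecué, 2007). For curves, Chen et al. (2011) prove a polynomial rate without addressing its optimality, and Cai and Yuan (2012) give the minimax rate of the linear model. Balasubramanian et al. (2022) estimate the index of a Gaussian covariate by penalised least squares. We know of no earlier minimax rate for the conditional mode with an unknown functional index, even with complete data.

Several ideas below are borrowed. Kernel criteria for modal regression go back to Lee (1989), and Feng et al. (2020) analyse them as empirical risk minimisation. Our ridge step is that of Balasubramanian et al. (2022), which builds on Brillinger (1983), applied to the missingness indicator. Chakrabortty et al. (2017) learn an index from a surrogate variable. Selection by pairwise tests follows Le Cam and Birgé (see Birgé, 2006), and our form of Fano's inequality follows Duchi and Wainwright (2013). Periodic links appear as computationally hard instances in Song et al. (2021). The main new device is to refit the index at each bandwidth, on nets that become *coarser* as the bandwidth decreases.

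Section 3 gives the estimators and assumptions. Section 4 proves the minimax bounds, Section 5 treats confidence intervals, and Section 6 gives an example.

## 3. Model and estimator

### 3.1. The functional non-parametric framework

Let $(X_i,Y_i,\delta_i)$, $i\le n$, be independent copies of $(X,Y,\delta)\in\mathcal H\times\mathbb R\times\{0,1\}$, where $\mathcal H$ is a separable Hilbert space. We observe $(X_i,\delta_i,\delta_iY_i)$. Given $X$, the response has density $f(T,\cdot)$, where $T=\langle\theta,X\rangle$. The mode of $f(t,\cdot)$ is $M(t)$, and the target is $M_\theta(x)=M(\langle\theta,x\rangle)$.

Write $\Gamma=\mathbb E(X\otimes X)$, $\|v\|_\Gamma^2=\langle\Gamma v,v\rangle$ and $\|m\|_X^2=\int m^2\,dP_X$. The curve $X_0$ is a copy of $X$ independent of the sample. The norm of $C^b$ is the maximum of the sup norms of the derivatives of order at most $\lceil b\rceil-1$ and of the Hölder constants, with exponent $b+1-\lceil b\rceil$, of the highest ones.

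Three parameters govern the problem: the smoothness $s>2$, the eigenvalue exponent $\alpha>1/2$, and the strength $\kappa\in[0,1]$ with which missingness depends on the index. Put

$$\eta(N)=N^{-\frac{\alpha}{2\alpha+1}},\qquad r_n=n^{-\frac{s-1}{2s+2}},\qquad \zeta=\frac{s-2-3\alpha}{2\alpha+1},$$

$$g_*=\begin{cases}1,&\zeta\ge0,\\ \max\{n^{-1/(2s+1+1/\alpha)},\ \kappa^{2/(2s-1)}\},&\zeta<0,\end{cases}$$

$$Q_n(\kappa)=g_*^{s-2}\,\eta(ng_*^{2s-1})=\eta(n)\,g_*^{\zeta},\qquad R_n(\kappa)=\max\{r_n,Q_n(\kappa)\}.$$

The value $g=n^{-1/(2s+1+1/\alpha)}$ solves $\eta(ng^{2s-1})=g$. Hence $R_n(0)$ equals (1), while $R_n(\kappa)\asymp\max\{r_n,\eta(n)\}$ for fixed $\kappa>0$.

### 3.2. The estimators

Fix an integer $\bar s\ge3$. Let $H$ be an even $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\bar s$. Put $H_g=g^{-1}H(\cdot/g)$ and, for a block $I$ of observations,

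$$S_{I,g}(m)=\sum_{i\in I}\delta_iH_g\big(m(X_i)-Y_i\big).$$

All nets and maximisers are chosen measurably.

**The multiscale estimator.** Given $(s,\alpha,\kappa)$ and $A\ge1$, let $g_l=2^{-l}/A$, and let $J$ be the first $l\ge0$ with $g_l^{s-1}\le R_n(\kappa)$. For $0\le l\le J$ put

$$l_*=\lfloor\log_2(g_0/g_*)\rfloor,\qquad w_l=(1+|l-l_*|)^{-2}+(1+J-l)^{-2},\qquad n_l=\lfloor nw_l/8\rfloor.$$

Since $\sum w_l<4$, the sample contains disjoint blocks $I_0,\dots,I_J$ of sizes $n_l$ and a further pilot block of size $\lfloor n/2\rfloor$. Let $\hat\Gamma$ and $\overline{\delta X}$ be the pilot averages of $X_i\otimes X_i$ and $\delta_iX_i$. For $\kappa>0$ put

$$\hat\beta=(\hat\Gamma+\mu)^{-1}\,\overline{\delta X},\qquad\mu=\eta(n\kappa^2)^2.$$

The candidate indices at level $l$ are defined in one of two ways.

- (a) If $\kappa^2\le g_l^{2s-1}$, let $\varepsilon_l=\eta(n_lg_l^{2s-1})$. Let $\Theta_l$ be a maximal subset of the unit ball whose points are more than $3\varepsilon_l$ apart in $\|\cdot\|_{\hat\Gamma}$.
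- (b) Otherwise, let $\varepsilon_l=\eta(n\kappa^2)$ and $\Theta_l=\{j\hat\beta/n:\ j\in\mathbb Z,\ |j|\le n^2\}$.

Let $a_l=(n_lg_l^3)^{-(s-1)/(2s-1)}$. Let $\mathcal U_l$ be a smallest set of Borel functions such that every $u$ with $\|u\|_{C^{s-1}(\mathbb R)}\le A$ has some $\bar u\in\mathcal U_l$ with $|\bar u(t)-u(t)|\le a_l(1+|t|)^s$ for all $t$.

Starting from $\hat m_{-1}=0$, let $\hat m_l$ maximise $S_{I_l,g_l}$ over the functions

$$\hat m_{l-1}+u(\langle v,\cdot\rangle),\qquad u\in\mathcal U_l,\ v\in\Theta_l.$$

The estimator $\hat M_{s,\alpha,\kappa,A}$ is $\hat m_J$ truncated to $[-1,1]$. It is set to zero if a block is empty.

**The adaptive estimator.** Split the sample into thirds. On the first, compute $\hat M_{s',\alpha',\kappa',A}$ for all integers $1\le A\le n$ and all multiples of $1/n$ with $s'\in(2,\bar s]$, $\alpha'\in(1/2,n]$, $\kappa'\in[0,1]$. Call these functions $m_1,\dots,m_K$. For large $n$, $K\le n^6$.

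Let $d_{jk}$ be the empirical $L^2$ distance between $m_j$ and $m_k$ on the curves of the second third. With $I$ the last third, say that $j$ *beats* $k$ if $d_{jk}>0$ and

$$S_{I,g_{jk}}(m_j)>S_{I,g_{jk}}(m_k),\qquad g_{jk}=\Big(\frac{\log^2n}{n\,d_{jk}^2}\Big)^{1/3}.$$

Let $\hat\jmath$ minimise $\Omega_j=\max\{d_{jk}: j\text{ does not beat }k\}$, and put $\hat M=m_{\hat\jmath}$. This estimator depends only on the data, $\bar s$ and $H$.

### 3.3. Assumptions on the functional variable

Let $(\lambda_k,e_k)$ be the eigenpairs of $\Gamma$, with $\lambda_1\ge\lambda_2\ge\cdots$.

**(H1)** $\mathbb EX=0$, $\lambda_k\le Bk^{-2\alpha}$, and $\|\langle X,e_k\rangle\|_{L^q}\le B_q\lambda_k^{1/2}$ for all $k$ and all $q\ge2$.

For the lower bounds we add:

**(G)** $X$ has a fixed Gaussian law satisfying (H1), with $\lambda_k\ge B^{-1}k^{-2\alpha}$.

### 3.4. The non-parametric model

**(H2)** $\|\theta\|\le1$ and $\|f\|_{C^s(\mathbb R^2)}\le L$.

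**(H3)** For all $t,y\in\mathbb R$, $|M(t)|\le1$ and $f(t,M(t))-f(t,y)\ge c_0\{(y-M(t))^2\wedge1\}$, with $c_0>0$.

**(H4)** $\mathbb P(\delta=1\mid X,Y)=p(X)\ge p_0>0$.

**(H5)** $\mathbb E(\delta X)=\tau\,\Gamma\theta$ for some $\tau$ with $\kappa\le|\tau|\le L$.

Let $\mathcal P(0)$ be the class of laws satisfying (H1)–(H4). For $\kappa>0$, let $\mathcal P(\kappa)$ be the subclass satisfying (H5).

Mekkaoui et al. (2023) write the response probability as a function of the index. If $p(x)=\pi(\langle\theta,x\rangle)$ with $\pi$ Lipschitz and $X$ Gaussian, Stein's identity gives the equality in (H5) with $\tau=\mathbb E\pi'(T)$. Thus $\kappa$ is a lower bound on the absolute average slope of $\pi$.

## 4. Asymptotic study

Throughout, $n$ is large. The positive constants $c,C$ and the threshold for $n$ may depend on $H$, $A$, $s$, $\alpha$ and the constants in (H1)–(H4). In this section they depend neither on $\kappa$ nor on the particular law.

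### 4.1. Conditional mode estimation: the upper bound

**THEOREM 1:** Let $2<s\le\bar s$, $\alpha>1/2$ and $\kappa\in[0,1]$. Then

$$\sup_{\mathcal P(\kappa)}\big(\mathbb E\|\hat M-M_\theta\|_X^2\big)^{1/2}\le C\,R_n(\kappa),$$

unless $s=2+3\alpha$ and $\alpha\le1$. In that case the bound holds with an extra factor $(\log n)^2$.

**PROOF:** Lemmas 1–3 lead to the bound for known parameters (Proposition 1). Lemma 4 then handles the selection step.

Let $f_g(t,\cdot)=H_g*f(t,\cdot)$ and $\nu=\min(s-2,1)$, and put $\Delta(t,z)=f(t,M(t))-f(t,M(t)+z)$. By (H2) and (H3), $\Delta(t,z)\asymp z^2\wedge1$.

**LEMMA 1:** Under (H2)–(H3) there is $\bar g\in(0,1]$ such that, for $g\le\bar g$, each $f_g(t,\cdot)$ has a unique maximiser $M_g(t)$. Put $\Delta_g(t,z)=f_g(t,M_g(t))-f_g(t,M_g(t)+z)$. Then, with constants independent of $A$:

(i) $\|M_g\|_{C^{s-1}}\le C$, $\|M_g-M\|_\infty\le Cg^{s-1}$ and $\|M_g'-M'\|_\infty\le Cg^{s-2}$;

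(ii) $|\Delta_g-\Delta|\le Cg^\nu\Delta\le\Delta/2$;

(iii) $z\mapsto\Delta_g(t,z)^{1/2}$ is $C$-Lipschitz.

**PROOF:** We have $\|f_g\|_{C^s}\le C$ and $\|\partial_y^k(f_g-f)\|_\infty\le Cg^{s-k}$ for $k=0,1,2$. By (H3), $\partial_yf=0$ and $\partial_y^2f\le-2c_0$ at $(t,M(t))$. Since $\partial_y^2f$ is $\nu$-Hölder, there is $d_0\in(0,1)$ such that $\partial_y^2f_g(t,y)\le-c_0$ for $|y-M(t)|\le d_0$ and small $g$.

Once $\|f_g-f\|_\infty<c_0d_0^2/2$, the maximum of $f_g(t,\cdot)$ is attained only in the interior of that interval. The maximiser is therefore unique and continuous in $t$, and

$$|M_g(t)-M(t)|\le c_0^{-1}|\partial_yf_g(t,M(t))|\le Cg^{s-1}.$$

The implicit function theorem gives $M_g'(t)=-(\partial_t\partial_yf_g/\partial_y^2f_g)(t,M_g(t))$. Both second derivatives are bounded in $C^{s-2}$, and the denominator is at most $-c_0$. Induction on the order of smoothness gives $\|M_g\|_{C^{s-1}}\le C$, and likewise $\|M\|_{C^{s-1}}\le C$. The last bound in (i) follows from the interpolation inequality $\|u'\|_\infty\le C(g^{-1}\|u\|_\infty+g^{s-2}\|u\|_{C^{s-1}})$.

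The function $z\mapsto(\Delta_g-\Delta)(t,z)$ and its derivative vanish at $0$. By the bounds above, this function and its second derivative are at most $Cg^\nu$ in absolute value. So $|\Delta_g-\Delta|\le Cg^\nu(z^2\wedge1)$, which gives (ii) for small $\bar g$.

Finally, $0\le\Delta_g(t,z+h)\le\Delta_g(t,z)+h\,\partial_z\Delta_g(t,z)+Ch^2$ for all real $h$. Hence $(\partial_z\Delta_g)^2\le4C\Delta_g$, which gives (iii). ∎

For a function $m$ on $\mathcal H$, define

$$\Lambda_g(m)^2=\mathbb E\big[p(X)\,\Delta_g\big(T,m(X)-M_g(T)\big)\big],$$

where the expectation is over $X$ only. By Lemma 1 and (H4),

$$\Lambda_g(m)\asymp\big\||m-M_g(\langle\theta,\cdot\rangle)|\wedge1\big\|_X,\qquad|\Lambda_g(m)-\Lambda_g(m')|\le C\|m-m'\|_X.\tag{2}$$

**LEMMA 2:** Assume (H2)–(H4). Let $\mathcal M$ be a fixed finite set of functions, $|I|=N$, $g\le\bar g$ and $z>0$. With probability at least $1-2e^{-z}$, every maximiser $\hat m$ of $S_{I,g}$ over $\mathcal M$ satisfies

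$$\Lambda_g(\hat m)\le\min_{m\in\mathcal M}\Lambda_g(m)+C\sqrt{\frac{\log|\mathcal M|+z}{Ng^3}}.$$

**PROOF:** Put $Z(m)=\delta\{H_g(M_g(T)-Y)-H_g(m(X)-Y)\}$. Then $|Z(m)|\le C/g$, and $\mathbb EZ(m)=\Lambda_g(m)^2$ by (H4). Since $f\le L$ and

$$\int\{H_g(y_1-y)-H_g(y_2-y)\}^2dy\le Cg^{-3}\{(y_1-y_2)^2\wedge1\},$$

we have $\mathbb EZ(m)^2\le Cg^{-3}\Lambda_g(m)^2$.

Let $\bar Z(m)$ be the average over $I$, and put $a^2=C(\log|\mathcal M|+z)/(Ng^3)$. By Bernstein's inequality, with the stated probability,

$$|\bar Z(m)-\Lambda_g(m)^2|\le a\Lambda_g(m)+a^2\quad\text{for all }m\in\mathcal M.$$

As $\bar Z(\hat m)\le\bar Z(m)$, this gives $(\Lambda_g(\hat m)-a/2)^2\le(\Lambda_g(m)+a/2)^2+2a^2$. Hence $\Lambda_g(\hat m)\le\Lambda_g(m)+3a$. ∎

The coefficient one in front of the minimum allows this lemma to be iterated over $O(\log n)$ levels.

We use three classical facts.

- The unit ball of $C^b[0,1]$ has $\varepsilon$-entropy at most $C\varepsilon^{-1/b}$ in the sup norm (van der Vaart & Wellner, 1996, Theorem 2.7.1).
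- An ellipsoid with semi-axes at most $Ck^{-\alpha}$ has $\varepsilon$-entropy at most $C\varepsilon^{-1/\alpha}$ (Mityagin, 1961).
- For $q\ge2$, the average of $N$ independent copies of a centred Hilbert-valued variable $\xi$ has $L^q$ norm at most $C_qN^{-1/2}\|\xi\|_{L^q}$. This follows from symmetrisation and the Kahane–Khintchine inequality.

**LEMMA 3:** Uniformly over $\mathcal P(\kappa)$, there are an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C/n$ and points $\theta_l\in\Theta_l$, all determined by the pilot block, such that for every $q\ge2$

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\theta_l-\theta\|_\Gamma^q\big]\le C_q\varepsilon_l^q,\qquad\mathbb E\big[\mathbf 1_{\mathcal E}\|\theta_l\|^q\big]\le C_q.$$

On $\mathcal E$, $\log|\Theta_l|$ is at most $C\varepsilon_l^{-1/\alpha}$ in case (a) and at most $C\log n$ in case (b).

**PROOF:** Put $G_u=(\Gamma+u)^{1/2}$ for $u>0$. By (H1) and Minkowski's inequality, all moments of $\|X\|$ are bounded and

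$$\big\|\,\|G_u^{-1}X\|^2\big\|_{L^q}\le C_q\sum_k\frac{\lambda_k}{\lambda_k+u}\le C_qu^{-1/(2\alpha)}.\tag{3}$$

Take $u=\eta(n)^2$. The Hilbert–Schmidt norm of $G_u^{-1}(\hat\Gamma-\Gamma)G_u^{-1}$ then has $L^q$ norm at most $C_qn^{-1/2+1/(2\alpha+1)}$. The exponent is negative because $\alpha>1/2$. Markov's inequality with large $q$ gives $\mathbb P(\mathcal E^c)\le C/n$ for

$$\mathcal E=\Big\{\big|\|v\|_{\hat\Gamma}^2-\|v\|_\Gamma^2\big|\le\tfrac12\big(\|v\|_\Gamma^2+\eta(n)^2\|v\|^2\big)\text{ for all }v\Big\}.$$

*Case (a).* Note that $\varepsilon_l\ge\eta(n)$. By maximality, some $\theta_l\in\Theta_l$ has $\|\theta_l-\theta\|_{\hat\Gamma}\le3\varepsilon_l$. On $\mathcal E$ this gives $\|\theta_l-\theta\|_\Gamma^2\le22\varepsilon_l^2$. Also on $\mathcal E$, the difference $v$ of two distinct points of $\Theta_l$ satisfies $9\varepsilon_l^2<\frac32\|v\|_\Gamma^2+2\varepsilon_l^2$, so $\|v\|_\Gamma>2\varepsilon_l$. The entropy bound for ellipsoids now bounds $|\Theta_l|$.

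*Case (b).* By (H5), the variables $\xi_i=(\delta_i-\tau\langle\theta,X_i\rangle)X_i$ are centred. With $\bar\xi$ their pilot average,

$$\hat\beta-\tau\theta=(\hat\Gamma+\mu)^{-1}(\bar\xi-\mu\tau\theta).$$

Since $\mu\ge\eta(n)^2$, on $\mathcal E$ we have $\hat\Gamma+\mu\succeq G_\mu^2/2$, and so

$$\|G_\mu(\hat\beta-\tau\theta)\|\le2\|G_\mu^{-1}\bar\xi\|+2|\tau|\sqrt\mu.$$

By (3) and the Cauchy–Schwarz inequality, $\|G_\mu^{-1}\bar\xi\|$ has $L^q$ norm at most $C_q(\mu^{-1/(2\alpha)}/n)^{1/2}=C_q\kappa\sqrt\mu$. Therefore

$$\big\|\mathbf 1_{\mathcal E}\,\|G_\mu(\hat\beta/\tau-\theta)\|\big\|_{L^q}\le C_q\sqrt\mu.\tag{4}$$

This holds for every $\kappa\in(0,1]$.

For large $n$ we have $J\ge1$, so

$$g_J>\tfrac12R_n(\kappa)^{1/(s-1)}\ge\tfrac12n^{-1/(2s+2)}.\tag{5}$$

In case (b), this implies $n\kappa^2\ge1$, hence $\mu\le1$ and $1/|\tau|\le n$. Round $1/\tau$ towards zero to a multiple $j/n$, and put $\theta_l=j\hat\beta/n$. Then

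$$\|G_\mu(\theta_l-\theta)\|\le\|G_\mu(\hat\beta/\tau-\theta)\|+C/n.$$

Both moment bounds follow from (4), because $\varepsilon_l=\sqrt\mu\ge1/n$ and $\|G_\mu v\|^2=\|v\|_\Gamma^2+\mu\|v\|^2$. ∎

**PROPOSITION 1:** Let $2<s\le\bar s$, and let $A$ be a sufficiently large constant. Uniformly over $\mathcal P(\kappa)$, the root mean squared error of $\hat M_{s,\alpha,\kappa,A}$ is at most $C\{r_n+Q_n(\kappa)\log^2n\}$. If $\zeta\ne0$, it is at most $CR_n(\kappa)$.

**PROOF:** Put $u_0=M_{g_0}$ and $u_l=M_{g_l}-M_{g_{l-1}}$ for $l\ge1$. For large $A$ we have $g_0\le\bar g$, and Lemma 1(i) gives

$$\|u_l\|_{C^{s-1}}\le A,\qquad\|u_l'\|_\infty\le Cg_l^{s-2}.$$

The small slope of $u_l$ is the reason why a coarse net of indices suffices at level $l$.

*Approximation.* Let $\bar u_l\in\mathcal U_l$ approximate $u_l$. Then

$$|\bar u_l(\langle\theta_l,x\rangle)-u_l(\langle\theta,x\rangle)|\le a_l(1+\|\theta_l\|\|x\|)^s+Cg_l^{s-2}|\langle\theta_l-\theta,x\rangle|.\tag{6}$$

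*Size of the search.* On each interval $[k,k+1)$, cover the ball of $C^{s-1}$ with precision $a_l\{(1+|k|)/2\}^s$. This gives

$$\log|\mathcal U_l|\le Ca_l^{-1/(s-1)}\sum_{k\in\mathbb Z}(1+|k|)^{-s/(s-1)}\le Ca_l^{-1/(s-1)}.$$

By (5), $J\le C\log n$ and $n_lg_l^3\ge\sqrt n$, so $\log n\le Ca_l^{-1/(s-1)}$. Lemma 3 and the definitions of $a_l$ and $\varepsilon_l$ now give, on $\mathcal E$,

$$\frac{1+\log|\mathcal U_l|+\log|\Theta_l|}{n_lg_l^3}\le C\big(a_l^2+g_l^{2s-4}\varepsilon_l^2\big).\tag{7}$$

*Recursion.* Since $u_l-M_{g_l}=-M_{g_{l-1}}$, Lemma 1(ii) gives

$$\Lambda_{g_l}\big(\hat m_{l-1}+u_l(\langle\theta,\cdot\rangle)\big)\le(1+C2^{-l\nu})\,\Lambda_{g_{l-1}}(\hat m_{l-1})$$

for $l\ge1$. For $l=0$ the left side is zero.

Let $E_l=\|\mathbf 1_{\mathcal E}\Lambda_{g_l}(\hat m_l)\|_{L^2}$ and $E_{-1}=0$. Apply Lemma 2 conditionally on the pilot and the earlier blocks, and integrate over $z$. Compare $\hat m_l$ with the candidate $\hat m_{l-1}+\bar u_l(\langle\theta_l,\cdot\rangle)$. By (2), (6), (7) and Lemma 3,

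$$E_l\le(1+C2^{-l\nu})E_{l-1}+C(a_l+g_l^{s-2}\varepsilon_l).$$

The product of the factors $1+C2^{-l\nu}$ is bounded, so

$$E_J\le C\sum_{l=0}^J(a_l+g_l^{s-2}\varepsilon_l).$$

*Summation.* We have $n_l\ge nw_l/16$, and the exponents defining $a_l$ and $\eta$ are less than $1/2$ in absolute value. By (5),

$$\sum_la_l\le C\sum_l(1+J-l)(ng_l^3)^{-\frac{s-1}{2s-1}}\le C(ng_J^3)^{-\frac{s-1}{2s-1}}\le Cr_n.$$

Similarly, $g_l^{s-2}\varepsilon_l\le C(1+|l-l_*|)\rho(g_l)$, where

$$\rho(g)=g^{s-2}\eta\big(n\max\{\kappa^2,g^{2s-1}\}\big)\le Q_n(\kappa)(g/g_*)^\zeta.\tag{8}$$

We claim that

$$\rho(g_l)\le CQ_n(\kappa)\,2^{-\min(|\zeta|,\,s-2)\,|l-l_*|}.$$

This follows from (8) if $\zeta\ge0$, or if $\zeta<0$ and $g_l\ge g_*/2$. Suppose that $\zeta<0$ and $g_l<g_*/2$. Then $g_*\ne n^{-1/(2s+1+1/\alpha)}$, since otherwise $Q_n(\kappa)=g_*^{s-1}$ and (5) would give $g_J>g_*/2$. Hence $\kappa^2=g_*^{2s-1}$ and $\rho(g_l)=Q_n(\kappa)(g_l/g_*)^{s-2}$, which proves the claim.

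Thus $\sum_lg_l^{s-2}\varepsilon_l\le CQ_n(\kappa)$ if $\zeta\ne0$. In all cases the sum is at most $CQ_n(\kappa)\log^2n$, because $J+|l_*|\le C\log n$.

By (2) and Lemma 1(i), the truncated estimator has error at most $C\Lambda_{g_J}(\hat m_J)+Cg_J^{s-1}$, and $g_J^{s-1}\le R_n(\kappa)$. On $\mathcal E^c$ its error is at most $2$, which contributes $Cn^{-1/2}\le Cr_n$. ∎

**LEMMA 4:** Assume (H2)–(H4) with $s\le\bar s$, and put $t_n=(\log^2n/n)^{(s-1)/(2s+1)}$. For any fixed functions $m_1,\dots,m_K$ with values in $[-1,1]$ and $K\le n^6$, with probability at least $1-C/n$,

$$\|m_{\hat\jmath}-M_\theta\|_X\le C\Big(\min_j\|m_j-M_\theta\|_X+t_n\Big).$$

**PROOF:** Let $j_0$ attain the minimum, and call the minimum $\epsilon$. Bernstein's inequality for $(m_j-m_k)^2$ shows that, with probability at least $1-C/n$,

$$\big|d_{jk}-\|m_j-m_k\|_X\big|\le C\sqrt{\log n/n}\le Ct_n\quad\text{for all }j,k.$$

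Condition on the second third of the sample. If $d_{jk}\ge t_n$, then $g_{jk}^{s-1}\le t_n$, and in particular $g_{jk}\le\bar g$. Apply Lemma 2 to all such pairs, with $z=13\log n$.

Suppose that $j_0$ does not beat $k$ and that $d=d_{j_0k}\ge t_n$. Then $m_k$ maximises the criterion over the pair. Lemma 2, (2) and Lemma 1(i) give

$$\|m_k-M_\theta\|_X\le C(\epsilon+t_n)+Cd/\sqrt{\log n}.$$

By the triangle inequality, $d$ obeys a bound of the same form. So $d\le C(\epsilon+t_n)$ for large $n$, and hence $\Omega_{j_0}\le C(\epsilon+t_n)$.

At least one of $\hat\jmath$ and $j_0$ does not beat the other. Therefore $d_{\hat\jmath j_0}\le\max(\Omega_{\hat\jmath},\Omega_{j_0})=\Omega_{j_0}$, and the lemma follows. ∎

To finish the proof of Theorem 1, round $(s,\alpha,\kappa)$ down to a grid point $(s',\alpha',\kappa')$. The true law satisfies the hypotheses with these values and with $2L$ in place of $L$. The rates change by a bounded factor: their exponents change by $O(1/n)$, and $\kappa'\ge\kappa/2$ unless $\kappa<2/n$, in which case $\kappa$ does not affect $g_*$.

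The constants in Proposition 1, and the required size of $A$, stay bounded as $(s',\alpha')$ increases to $(s,\alpha)$. Indeed, $\lceil s'\rceil=\lceil s\rceil$, and $s'-2$ and $\alpha'-1/2$ stay away from zero, as does the corresponding $|\zeta'|$ when $\zeta\ne0$. So one candidate satisfies the bounds of Proposition 1.

Apply Lemma 4 conditionally on the first third, and note that $t_n=o(r_n)$. Finally, if $\zeta=0$ and $\alpha>1$, then $\alpha>(s-1)/4$, so $Q_n(\kappa)\log^2n=o(r_n)$ and no logarithm remains. ∎

### 4.2. The minimax lower bound

Assume (G), and let $0\le\kappa\le\kappa_0=e^{-\lambda_1/2}/4$. Define

$$\pi_0\equiv1,\qquad\pi_\kappa(t)=\tfrac12+\kappa e^{\lambda_1/2}\sin t\quad(\kappa>0).$$

Let $\mathcal G(\kappa)$ consist of the laws with the given Gaussian $X$ that satisfy (H2)–(H3), $\|\theta\|=1$ and $p(X)=\pi_\kappa(T)$. In particular, $\mathcal G(0)$ is a complete-data model. For $\kappa>0$, Stein's identity gives $\tau=\kappa e^{(\lambda_1-\operatorname{Var}T)/2}\in[\kappa,1/4]$. Hence $\mathcal G(\kappa)\subset\mathcal P(\kappa)$ when $p_0\le1/4$ and $L\ge1$.

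**THEOREM 2:** Assume (G), $s>2$ and $\kappa\in[0,\kappa_0]$. Let $c_0\le1/8$, $p_0\le1/4$ and $L\ge L_0$, where $L_0\ge1$ depends only on $s$. For large $n$, every estimator $\hat m$ satisfies

$$\sup_{\mathcal G(\kappa)}\big(\mathbb E\|\hat m-M_\theta\|_X^2\big)^{1/2}\ge cR_n(\kappa).\tag{9}$$

Moreover, for every $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $n$, every estimator satisfies

$$\inf_{\mathcal G(\kappa)}\mathbb P\big(|\hat m(X_0)-M_\theta(X_0)|\le c_\epsilon Q_n(\kappa)\big)\le\epsilon.\tag{10}$$

**PROOF:** We apply the next lemma to two families of laws. Call $\omega,\omega'\in\{-1,1\}^D$ *far* if they differ in more than $D/4$ coordinates.

**LEMMA 5:** Let $P_\omega$, $\omega\in\{-1,1\}^D$, be laws of one observation, with a common law of $X$ and mode functions $m_\omega$. Suppose that $n\,\mathrm{KL}(P_\omega,P_{\omega'})\le aD$ for all pairs, and that $\mathbb P(|m_\omega(X)-m_{\omega'}(X)|\le2r)\le a'$ for far pairs. Then every estimator satisfies

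$$\min_\omega\mathbb P_\omega\big(|\hat m(X_0)-m_\omega(X_0)|\le r\big)\le(a'+8a+6/D)^{1/2}.$$

**PROOF:** Let $\omega$ be uniform. Draw $\omega'$ from the posterior, independently of $\omega$ given the sample. The mutual information between $\omega$ and $\omega'$ is at most $aD$. Two independent uniform vectors fail to be far with probability at most $e^{-D/8}$, by Hoeffding's inequality. Data processing for this event gives

$$\mathbb P(\omega,\omega'\text{ not far})\le\frac{aD+\log2}{D/8}\le8a+6/D.$$

Given the sample and $X_0$, the vectors $\omega$ and $\omega'$ are independent and identically distributed. By Jensen's inequality, the square of the average success probability is at most the probability that both $m_\omega(X_0)$ and $m_{\omega'}(X_0)$ lie within $r$ of $\hat m(X_0)$. As $X_0$ is independent of $(\omega,\omega')$, this is at most $a'+8a+6/D$. ∎

*The densities.* Fix an even, compactly supported $C^\infty$ density $\bar f$, non-increasing on $[0,\infty)$, with $\bar f(y)=\frac12-\frac14y^2$ on $[-1,1]$. Fix an odd $C^\infty$ function $\psi$, supported in $[-1,1]$, with $\psi(z)=z$ for $|z|\le1/2$. Let $0<g\le1$, and let $w$ satisfy $|w|\le1$, with derivatives up to order $\lceil s\rceil$ bounded by a constant depending only on $s$. Put

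$$f^w(t,y)=\bar f(y)+b_0g^sw(t/g)\psi(y/g).$$

For a small constant $b_0\le1/4$, this is a density in $y$ with $\|f^w\|_{C^s}\le L_0:=\|\bar f\|_{C^s}+1$. For $|y|\le1$ it satisfies $f^w\ge1/8$ and $\partial_y^2f^w\le-1/4$. For $|y|>1$ it is at most $1/4$, while $f^w(t,0)=1/2$. Hence (H3) holds with $c_0=1/8$, and the mode is exactly

$$M(t)=2b_0g^{s-1}w(t/g).$$

Consider two such laws, with the same $g$, functions $w_1,w_2$ and projections $T_1,T_2$. Use the chain rule, and bound each conditional divergence by the $\chi^2$ divergence. This gives

$$\mathrm{KL}\le Cg^{2s+1}\,\mathbb E\{w_1(T_1/g)-w_2(T_2/g)\}^2+C\kappa^2\,\mathbb E(T_1-T_2)^2.\tag{11}$$

*Varying the index.* Take $w=\sin$, $g=g_*$, $N=ng^{2s-1}$ and $D=\lceil N^{1/(2\alpha+1)}\rceil$. By the definition of $g_*$, we have $\kappa^2\le g^{2s-1}$ and $\eta(N)\le g$, and $D\to\infty$ uniformly in $\kappa$. For $0<b\le1/2$ define the unit vectors

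$$\theta_\omega=\sqrt{1-b^2}\,e_1+\frac b{\sqrt D}\sum_{k=1}^D\omega_ke_{D+k},\qquad T_\omega=\langle\theta_\omega,X\rangle.$$

By (G), $\mathbb E(T_\omega-T_{\omega'})^2\le Cb^2D^{-2\alpha}$, with a matching lower bound for far pairs. So (11) gives

$$n\,\mathrm{KL}\le Cb^2ND^{-2\alpha}\le Cb^2D.$$

For a far pair,

$$m_\omega(X)-m_{\omega'}(X)=4b_0g^{s-1}\cos U\,\sin V,\qquad U=\frac{T_\omega+T_{\omega'}}{2g},\quad V=\frac{T_\omega-T_{\omega'}}{2g}.$$

Here $U$ is normal with standard deviation at least $c$, and $V$ is normal with standard deviation $v\asymp b\,\eta(N)/g\le1$.

A normal variable with standard deviation $\sigma$ lies within distance $x$ of the zero set of $\sin$, or of $\cos$, with probability at most $Cx(1+1/\sigma)$. This follows by summing its unimodal density over the periods. Hence

$$\mathbb P(|\cos U|\le x)+\mathbb P(|\sin V|\le xv)\le Cx.$$

Outside these two events,

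$$|m_\omega(X)-m_{\omega'}(X)|>cbx^2g^{s-2}\eta(N)=cbx^2Q_n(\kappa).$$

Lemma 5 applies with $a=Cb^2$, $a'=Cx$ and $2r=cbx^2Q_n(\kappa)$. Choosing $b$ and $x$ small proves (10). Taking $\epsilon=1/2$ gives (9) with $Q_n(\kappa)$ in place of $R_n(\kappa)$.

*Varying the density.* Take $\theta=e_1$, $D=\lceil n^{1/(2s+2)}\rceil$ and $g=1/D$. Let $\chi$ be a smooth function supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Put

$$w_\omega(z)=b\sum_{k=1}^D\omega_k\chi(z-k+1).$$

By (11), $n\,\mathrm{KL}\le Cb^2ng^{2s+1}\le Cb^2D$. For a far pair, the modes differ by $4b_0bg^{s-1}\asymp br_n$ on a set of $t\in[0,1]$ of length at least $1/8$. The variable $T$ falls in this set with probability at least some $c_1>0$ independent of $b$.

Apply Lemma 5 with $a'=1-c_1$ and $b$ small. Under one of these laws, the error exceeds $cr_n$ with probability at least $c$. This completes the proof of (9). ∎

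**COROLLARY 1:** Assume the hypotheses of Theorem 2, with $s\le\bar s$, and exclude the segment $s=2+3\alpha$, $\alpha\le1$.

(a) Uniformly in $\kappa\in[0,\kappa_0]$, the minimax root mean squared error over $\mathcal G(\kappa)$, and over $\mathcal P(\kappa)$, is of order $R_n(\kappa)$.

(b) With complete data, the rate $r_n$ is attainable if and only if $\alpha\ge\max\{1,(s-1)/4\}$.

(c) Let $\alpha<1$ and $s<2+3\alpha$. Fix a continuously differentiable $\pi$ with $p_0\le\pi\le1$ and $0<\pi'\le L$. If responses are observed with probability $\pi(T)$, then $\hat M$ has error $O(\max\{r_n,\eta(n)\})$, uniformly over all $(\theta,f)$ satisfying (H2)–(H3). This is smaller, by a power of $n$, than the complete-data minimax error over the same pairs.

**PROOF:** Part (a) combines Theorems 1 and 2. Part (b) follows by comparing the exponents in (1). For (c), let $Z$ be standard normal. The function $\sigma\mapsto\mathbb E\pi'(\sigma Z)$ is continuous and positive on $[0,\sqrt{\lambda_1}]$. So (H5) holds with one fixed $\kappa>0$ for all $\theta$, and Theorem 1 applies. In this range the third term of (1) is strictly the largest. ∎

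**REMARK 1:** The rate $r_n$ is indeed minimax when $\theta$ is known. The second family above has a fixed index, and the proof of Proposition 1 applies with $\Theta_l=\{\theta\}$ and $r_n$ in place of $R_n(\kappa)$.

**REMARK 2:** Part (c) does not say that discarding data helps. The deletion depends on the unknown $\theta$, so it cannot be simulated from a complete sample. In the hardest complete-data laws $Y$ depends only weakly on $X$, and the indicator $\delta$ supplies the information on $\theta$ that $Y$ lacks.

## 5. Asymptotic normality

When missingness is informative about the index, the kernel estimator of Mekkaoui et al. (2023) can be used with $\hat\beta$ in place of $\theta$ and with $H$ as both kernels. Let $I$ be the complement of the pilot block and $N=|I|$. Put

$$\hat\Psi(v,y)=\frac1N\sum_{i\in I}\delta_iH_h\big(v-\langle\hat\beta,X_i\rangle\big)H_h(y-Y_i),\qquad\tilde M(x)=\arg\max_{|y|\le2}\hat\Psi(\langle\hat\beta,x\rangle,y),$$

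$$\hat\varrho^2(x)=\frac{\hat\Psi}{(\partial_y^2\hat\Psi)^2}\big(\langle\hat\beta,x\rangle,\tilde M(x)\big)\int H^2\int(H')^2.$$

Set $\hat\varrho=1$ if this expression is not positive and finite. We assume:

**(N1)** $X$ is Gaussian, $\operatorname{Var}T\ge\sigma_0^2>0$, and $p(X)=\pi(T)$ with $\|\pi\|_{C^s}\le L$.

**(N2)** $nh^6/\log n\to\infty$ and $nh^{2s+2}\to0$.

**THEOREM 3:** Fix $\kappa\in(0,1]$, $2<s\le\bar s$ and $\alpha>1/2$ with $\alpha\ge(s-1)/4$. Under (N2), uniformly over the laws in $\mathcal P(\kappa)$ that satisfy (N1),

$$\frac{\sqrt{Nh^4}}{\hat\varrho(X_0)}\big(\tilde M(X_0)-M_\theta(X_0)\big)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

**PROOF:** It suffices to argue along an arbitrary sequence of such laws.

*Effect of estimating the index.* Given the pilot block, $T$ and $V=\langle\hat\beta,X\rangle$ are jointly normal. Write $T=bV+\varsigma Z$, with $Z$ standard normal and independent of $V$. By (4),

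$$\varsigma\le\|\hat\beta/\tau-\theta\|_\Gamma=O_{\mathbb P}(\eta(n)).$$

So, with probability tending to one, $c\le\operatorname{Var}V\le C$ and $|b|\le C$.

Let $\phi_V$ be the density of $V$. On $\{\delta=1\}$, the pair $(V,Y)$ has sub-density

$$\Psi(v,y)=\phi_V(v)\,\mathbb E_Z\big[\pi(bv+\varsigma Z)f(bv+\varsigma Z,y)\big],$$

and $\|\Psi\|_{C^s}\le C$ on the event just described.

Let $T_0,V_0,Z_0$ correspond to $X_0$. Put $y_0=M(T_0)$ and $W=\phi_V(V_0)\pi(T_0)$, so that $1/W=O_{\mathbb P}(1)$. Since $bV_0+\varsigma Z-T_0=\varsigma(Z-Z_0)$,

$$\sup_y\big|\partial_y^k\Psi(V_0,y)-W\partial_y^kf(T_0,y)\big|=\begin{cases}O_{\mathbb P}(\eta(n)),&k=0,1,\\ o_{\mathbb P}(1),&k=2.\end{cases}\tag{12}$$

*Linearisation.* Condition on the pilot block and $X_0$. The summands of $\partial_y^k\hat\Psi$ are bounded by $Ch^{-2-k}$, have variance at most $Ch^{-2-2k}$, and are $Ch^{-3-k}$-Lipschitz in $y$. Bernstein's inequality on a polynomially fine grid gives, for $k\le2$,

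$$\sup_{|y|\le2}\big|\partial_y^k(\hat\Psi-\Psi)(V_0,y)\big|=O_{\mathbb P}\Big(h^{s-k}+\sqrt{\frac{\log n}{nh^{2+2k}}}\Big)=o_{\mathbb P}(1).\tag{13}$$

By (12), (13) and (H3), $\tilde M(X_0)-y_0=o_{\mathbb P}(1)$. The maximiser is thus interior with probability tending to one, and Taylor's formula gives

$$\tilde M(X_0)-y_0=-\frac{\partial_y\hat\Psi(V_0,y_0)}{W\partial_y^2f(T_0,y_0)+o_{\mathbb P}(1)},\qquad\partial_y^2f(T_0,y_0)\le-2c_0.$$

*The numerator.* Its conditional mean is $O_{\mathbb P}(h^{s-1}+\eta(n))$, by (12) and $\partial_yf(T_0,y_0)=0$. The condition $\alpha\ge(s-1)/4$ means that $\eta(n)\le r_n$. By (N2), the mean is therefore $o_{\mathbb P}((nh^4)^{-1/2})$. The conditional variance is

$$\frac1{Nh^4}\Big\{Wf(T_0,y_0)\int H^2\int(H')^2+o_{\mathbb P}(1)\Big\},$$

and $f(T_0,y_0)\ge c_0$ by (H3). The summands are bounded by $Ch^{-3}$, so the conditional Berry–Esseen error is $O_{\mathbb P}((nh^2)^{-1/2})$.

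By (12) and (13), the ratio of $\hat\varrho^2(X_0)$ to

$$\frac{Wf(T_0,y_0)\int H^2\int(H')^2}{\{W\partial_y^2f(T_0,y_0)\}^2}$$

tends to one in probability. Slutsky's lemma completes the proof. ∎

### 5.1. Application: confidence intervals

Coverage refers to the joint law of the sample and the new curve $X_0$. Let $z_{\xi/2}$ be the upper $\xi/2$ quantile of $\mathcal N(0,1)$.

**COROLLARY 2:**

(a) Under the assumptions of Theorem 3, the interval

$$\tilde M(X_0)\pm z_{\xi/2}\,\hat\varrho(X_0)/\sqrt{Nh^4}$$

has coverage tending uniformly to $1-\xi$. Its length can be made $O_{\mathbb P}(\ell_nr_n)$, with $\ell_n\to\infty$ arbitrarily slowly.

(b) Under the assumptions of Theorem 2, let $\alpha<1$ and $s<2+3\alpha$. Consider any interval for $M_\theta(X_0)$ whose length is $o_{\mathbb P}(n^{-(s-1)/(2s+1+1/\alpha)})$, uniformly over the complete-data model $\mathcal G(0)$. Its worst-case coverage tends to zero. This includes every interval of length $O_{\mathbb P}(r_n\log n)$.

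**PROOF:** For (a), apply Theorem 3 with $h=n^{-1/(2s+2)}\ell_n^{-1/2}$ and $\ell_n\le\log n$. For (b), apply (10) to the midpoint of the interval, and let $\epsilon\to0$. ∎

## 6. An example

Let $X$ be fractional Brownian motion on $[0,1]$ with Hurst index $\mathfrak h\in(0,1)$. Then (G) holds with $\alpha=\mathfrak h+1/2$ (Bronski, 2003). Take $s=3$, so that $s<2+3\alpha$ and $\alpha>(s-1)/4$. Corollary 1 and Remark 1 give these minimax rates.

| Setting | $\mathfrak h<1/2$ | $\mathfrak h\ge1/2$ |
|---|---|---|
| Known index | $n^{-1/4}$ | $n^{-1/4}$ |
| Unknown index, complete data | $n^{-2/(7+1/\alpha)}$ | $n^{-1/4}$ |
| Unknown index, MAR with fixed $\kappa\in(0,\kappa_0]$ | $n^{-1/4}$ | $n^{-1/4}$ |

For $\mathfrak h<1/2$, the complete-data exponent falls towards $2/9$ as the paths become rougher, and intervals of the known-index length cannot be uniformly valid. Missingness that depends on the index restores the rate and, under (N1), gives valid intervals of almost that length.
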